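# Busy Beaver Bounds for Learning Simple External Contextual Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three examples suffice to learn a simple external contextual language with one context. For each number $q$ of contexts, these languages have a polynomial time iterative learner, which pads its hypotheses. This paper asks how many examples and how much padding are needed for $q$ contexts. For all large $q$, in every dimension and over every non-unary alphabet, the two questions have the same answer: for a language with a grammar of size $n$, the worst case is the busy beaver function iterated $q \pm O(1)$ times at $n$. The lower bound on examples holds for all learners and all hypothesis spaces. The lower bound on padding holds for recursive iterative learners with decidable class-preserving hypothesis spaces. It is also shown that, for large fixed $q$, equivalence of the grammars is undecidable, and bounded padding is possible exactly for learners with access to the halting problem.

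## 1 Introduction

In Gold's model [10], a learner reads the words of an unknown language one after another and has to settle on a grammar for it. An *iterative* learner [15, 22] keeps nothing from one step to the next except its hypothesis. It can still store information by choosing among several indices of the same language, which is known as *padding*.

A simple external contextual grammar has one base, divided into $p$ parts, and at most $q$ contexts which can be wrapped around these parts. Becerra-Bonache and Yokomori [5] studied the resulting classes $\mathrm{SEC}_{p,q}$ as a model of mild context-sensitivity and derived their learnability from a theorem of Shinohara [21]. Becerra-Bonache, Case, Jain and Stephan [4] gave a consistent iterative learner which runs in polynomial time. They observed that for $q=1$ three suitable examples guarantee convergence. For subclasses with decidable inclusion they computed finite sets of examples with the same effect. They also proved that for $q \geq 4$ a class-preserving iterative learner has to pad.

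These results suggest a quantitative question: what does a further context cost, in examples and in padding? In running time it only raises the degree of a polynomial. The cost in the other two resources turns out to be of a different kind. Let $B$ be the busy beaver function and $B^{(i)}$ its $i$-fold iterate. There is an absolute constant $c$ such that the following holds for every alphabet with at least two letters, all $p \geq 1$, all $q \geq c$ and almost all $n$.

- Some language with a grammar of size at most $n$ contains more than $B^{(q-c)}(n)$ words, each of which can be deleted on its own without leaving $\mathrm{SEC}_{p,q}$ (Theorem 14). No learner can lock onto this language before it has seen all of them. An iterative learner has to change its output for each of them, on every text (Corollary 15). On the other hand, $B^{(q+2)}(n)$ examples always suffice (Theorem 6).
- Every recursive class-preserving iterative learner uses more than $B^{(q-c)}(n)$ indices for some language with a grammar of size at most $n$ (Theorem 18). A consistent polynomial time learner can do with $B^{(q+3)}(n)$ indices (Theorem 7).

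For the same parameters, equivalence is undecidable (Corollary 12). Moreover, an oracle permits class-preserving iterative learning with bounded padding iff it computes the halting problem, and the same is true of conservative iterative learning (Theorem 20). So for large $q$, Proposition 17 of [4] remains true without the consistency requirement, and the decidability assumption in Corollary 11 of [4] cannot be dropped.

The size of characteristic sets was made a measure of efficiency by de la Higuera [12], who used undecidability of equivalence to exclude polynomial bounds for linear grammars. Mousawi and Zilles [17] relate this measure to tell-tale sets. Related undecidability results are known for sentential forms of linear grammars [20] and for patterns with boundedly many variables [7]. Arguments of this type bound the length of a word which separates two grammars of size $n$, and that length is eventually below $B^{(2)}(n)$. The lower bound here concerns the *number* of examples, for one nonterminal and a fixed number of rules. The iteration arises because the competitors of a small grammar can be huge, and each further context allows a new generation of competitors.

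Redundancy in the hypothesis space is known to help iterative learners, see Case, Jain, Lange and Zeugmann [8] and Moelius and Zilles [16]. Kleinberg, Mehrotra, Saberi and Velegkas [13] give an example with only three languages. These results separate one index per language from several, whereas the present paper determines how many are needed.

## 2 Notation and Preliminaries

Recursion theoretic notation follows Rogers [19]. In particular, $\varphi_0,\varphi_1,\ldots$ is an acceptable numbering, $W_e$ is the domain of $\varphi_e$ and $K$ is the halting problem. Tuples of a fixed length are identified with their codes when they are arguments of $\varphi_e$. They are always compared *lexicographically*, which is a well-order. The finite alphabet is $\Sigma$, the empty word is $\epsilon$, and $\subset$ denotes proper inclusion.

**Definition 1** ([4, 5]). A grammar $G \in \mathcal G_{p,q}$ consists of a base $(w_1,\ldots,w_p)$ and a set of at most $q$ contexts $(u_1,\ldots,u_{2p})$, all components being words over $\Sigma$. Such a context turns $(x_1,\ldots,x_p)$ into $(u_1x_1u_2,\ldots,u_{2p-1}x_pu_{2p})$. The language $Lang(G)$ consists of the words $x_1\cdots x_p$ for which $(x_1,\ldots,x_p)$ is obtained from the base in finitely many steps. $\mathrm{SEC}_{p,q}$ is the class of these languages.

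The *base word* $w_1\cdots w_p$ is the unique shortest word of $Lang(G)$. The *length* of a context is the total length of its components. A *subgrammar* has the same base and a subset of the contexts. The size of a grammar counts its letters, components and contexts, and $\|L\|$ is the least size of a grammar in $\mathcal G_{p,q}$ for $L$. Grammars are identified with natural numbers by a recursive bijection. Note that $\mathrm{SEC}_{1,q}\subseteq \mathrm{SEC}_{p,q}$.

A *text* for $L$ is an infinite sequence of words and pause symbols in which exactly the words of $L$ occur. The set of words in a sequence $\sigma$ is $\mathrm{ctnt}(\sigma)$, and $\diamond$ concatenates sequences.

**Definition 2** ([1, 10, 22]). A learner $M$ maps finite sequences to $\mathbb N\cup\{?\}$. It *learns* $L$ with hypothesis space $H_0,H_1,\ldots$ if on every text for $L$ its outputs converge to an $i$ with $H_i=L$. It is *iterative* if $M(\sigma\diamond x)$ is given by an update function applied to $M(\sigma)$ and $x$. On data from the class to be learnt, a *consistent* learner only outputs hypotheses which contain the data seen, and a *conservative* learner never abandons a hypothesis which contains the data seen.

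An iterative learner is recursive, or recursive in an oracle, if its update function is. In this paper a hypothesis space is *class-preserving* if all $H_i$ are in $\mathrm{SEC}_{p,q}$ and "$x\in H_i$" is decidable uniformly in $i$ and $x$. The hypothesis space never has access to an oracle.

**Definition 3** (Angluin [1, 2]). Let $L\in\mathrm{SEC}_{p,q}$. A finite set $D\subseteq L$ is a *tell-tale* of $L$ if no $L'\in\mathrm{SEC}_{p,q}$ satisfies $D\subseteq L'\subset L$. It is a *characteristic set* of $L$ if every $L'\in\mathrm{SEC}_{p,q}$ which contains $D$ contains $L$.

Every characteristic set is a tell-tale. A *locking sequence* [6] for $M$ on $L$ is a sequence of data from $L$ on which $M$ outputs an index of $L$ that no further data from $L$ can change. If $M$ learns $\mathrm{SEC}_{p,q}$, then the content of a locking sequence is a tell-tale, since otherwise $M$ would fail on a proper sublanguage.

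**Definition 4.** Let $\mathrm{pad}_M(L)$ be the number of indices $i$ in the range of $M$ with $H_i=L$. Let $\mathrm{pad}_M(n)=\max\{\mathrm{pad}_M(L):\|L\|\le n\}$.

For recursive $M$ one can renumber the hypothesis space along a one-one enumeration of the range of $M$. Then $L$ has exactly $\mathrm{pad}_M(L)$ indices. So the one-one hypothesis spaces of [4] correspond to the constant value $1$.

The following form of Radó's function [18] is convenient.

**Definition 5.** $B(x)=1+\max(\{x\}\cup\{\varphi_e(y): e,y\le x \text{ and } \varphi_e(y)\text{ is defined}\})$.

The function $B$ is non-decreasing, satisfies $B(x)>x$ and has two further properties.

(B1) If $\psi$ is partial recursive then, for almost all $x$, one has $\psi(y)<B(x)$ for all $y\le x$ in the domain of $\psi$.

(B2) If $u$ is recursive then, for almost all $n$, there is a $k$ with $u(k)\le n<B(k)$.

For (B1) it suffices that $x$ exceeds an index of $\psi$. For (B2) one may assume that $u$ is strictly increasing. Take the largest $k$ with $u(k)\le n$ and apply (B1) to $k\mapsto u(k+1)$.

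## 3 One Iteration per Context is Sufficient

In this section $\Sigma$, $p$ and $q$ are arbitrary. For a nonempty set $Z$ of words, let $X_Z$ be the set of grammars in $\mathcal G_{p,q}$ which generate all of $Z$ and have no proper subgrammar that does so. Thus $Z\subseteq Lang(G)$ iff $G$ has a subgrammar in $X_Z$. The next proof is a quantitative version of the finiteness arguments in [21] and [4, Theorem 8].

**Theorem 6.** *Every $L\in\mathrm{SEC}_{p,q}$ has a characteristic set $D(L)$ such that the following holds for almost all $n$ and all $L$ with $\|L\|\le n$.*

(a) *$D(L)$ has at most $B^{(q+2)}(n)$ words, each of length at most $B^{(q+2)}(n)$.*

(b) *If $G\in X_Z$ for some $Z$ and $Lang(G)=L$, then $G\le B^{(q+1)}(n)$.*

**Proof.** Let $x_0$ be the shortest word of $L$. Whenever $L\not\subseteq Lang(G)$, let $x(G)$ be the length-lexicographically least word of $L-Lang(G)$.

Let $F_0$ consist of the grammars without contexts whose base word has length at most $|x_0|$. For $i<q$, let $F_{i+1}$ consist of the grammars obtained from some $G\in F_i$ with $L\not\subseteq Lang(G)$ by adding one new context of length at most $|x(G)|$. The set $F=F_0\cup\dots\cup F_q$ is finite. Let $D(L)$ consist of $x_0$ and all defined $x(G)$ with $G\in F$.

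Suppose $G'\in\mathcal G_{p,q}$ and $D(L)\subseteq Lang(G')$. As $x_0\in Lang(G')$, the grammar $G'$ has a subgrammar in $F_0$. Choose a subgrammar $G\in F_i$ with $i$ maximal. If $x(G)$ were defined, its derivation in $G'$ would use a context which is not in $G$ and has length at most $|x(G)|$. Then $i<q$ and $G'$ would have a subgrammar in $F_{i+1}$. Hence $L\subseteq Lang(G)\subseteq Lang(G')$, and $D(L)$ is a characteristic set. If moreover $G'\in X_Z$ and $Lang(G')=L$, then $Z\subseteq Lang(G)$, so $G'=G\in F$.

Now let $G_0$ be a grammar for $L$ of size at most $n$, and use a pairing function with $\langle G_0,G\rangle\ge G$. For $G\in F_0$, the number $\langle G_0,G\rangle$ is bounded by a recursive function of $n$, and so by $B(n)$ for large $n$.

Define $\psi(\langle G_0,G\rangle)$ by searching for $x(G)$ and returning the maximum of $|x(G)|$ and all $\langle G_0,G'\rangle$, where $G'\in\mathcal G_{p,q}$ extends $G$ by a context of length at most $|x(G)|$. This is a single partial recursive function. By (B1) and induction on $i$, for large $n$ and all $G\in F_i$,
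$$\langle G_0,G\rangle\le B^{(i+1)}(n)\quad\text{and, if defined,}\quad |x(G)|\le B^{(i+2)}(n).$$
This gives (b) and the bound on lengths. Finally, $|D(L)|\le B^{(q+1)}(n)+2\le B^{(q+2)}(n)$ for large $n$. □

The proof of Theorem 8 in [4] shows the following for finite nonempty $Z$. The set $X_Z$ has size polynomial in the size of $Z$. One can compute $X_{\{x\}}$ from $x$, and $X_{Z\cup\{x\}}$ from $X_Z$ and $x$, in polynomial time. So, for an efficient one-one coding $g$ of finite sets of grammars, the learner which outputs $g(X_Z)$ on data with content $Z\neq\emptyset$ is iterative and runs in polynomial time. The next theorem keeps this learner and changes its hypothesis space.

**Theorem 7.** *$\mathrm{SEC}_{p,q}$ has a consistent polynomial time iterative learner $M$ with a class-preserving hypothesis space such that $\mathrm{pad}_M(n)\le B^{(q+3)}(n)$ for almost all $n$. It has converged on $L$ as soon as it has seen $D(L)$.*

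**Proof.** For a finite nonempty set $X$ of grammars, let $\lambda(X)$ be that language $Lang(G)$ with $G\in X$ whose characteristic sequence is lexicographically least. Membership in $\lambda(X)$ is decidable uniformly in $X$. Let
$$H_{g(X)}=\begin{cases}\lambda(X), &\text{if each } G\in X \text{ generates all words of }\lambda(X)\text{ of length at most } g(X);\\ Lang(\max X), &\text{otherwise.}\end{cases}$$
All other indices, including $g(\emptyset)$, denote $\{\epsilon\}$. This space is class-preserving and $M$ is consistent.

If $D(L)\subseteq Z\subseteq L$, then the same grammars generate $Z$ and $L$, so $X_Z=X_L$. All grammars in $X_L$ generate supersets of $L$ and one of them generates $L$ itself. Hence $H_{g(X_L)}=L$, and $M$ learns $L$ as claimed.

Let $n$ be large, $\|L\|\le n$ and $t=B^{(q+2)}(n)$. Consider the nonempty sets $X=X_Z$ with $H_{g(X)}=L$.

- Case 1: the first clause applies. Then $Z\subseteq L$. There are at most $t$ such sets with $g(X)<t$. If $g(X)\ge t$, then every grammar in $X$ generates $D(L)$ and hence all of $L$. So the same grammars generate $Z$ and $L$, and $X=X_L$.
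- Case 2: the second clause applies. Then $\max X\le t$ by Theorem 6(b), which leaves at most $2^{t+1}$ sets.

Allowing also for $g(\emptyset)$, one gets $\mathrm{pad}_M(L)\le t+2+2^{t+1}<B(t)$. □

## 4 Contexts can Simulate Linear Grammars

The lower bounds need languages in $\mathrm{SEC}_{1,q}$ which differ in exactly one word. A grammar has no states to control the order of its contexts. States will therefore be recorded by the place at which a separator is cut, a device known from morphic characterizations of regular languages [9]. The additional difficulty is that a new context must not produce any new words apart from the intended ones.

Given an alphabet $\Delta$ and a number $m$, let $\Gamma=\Delta\cup\{\vdash,s_1,\ldots,s_m\}$, where the added letters are new. Let $s=s_1\cdots s_m$ and
$$\kappa(a_1a_2\cdots a_k)={\vdash}\,s\,a_1\,s\,a_2\,s\cdots a_k\,s\qquad(a_1,\ldots,a_k\in\Delta).$$

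**Theorem 8.** *For every linear context-free language $N\subseteq\Delta^*$ there are numbers $m$ and $c_0\ge|\Delta|$ and a language $A\subseteq\Gamma^*$ with the following properties.*

(a) *For $x\in\Delta^+$, $\kappa(x)\in A$ iff $x\in N$.*

(b) *${\vdash}\,\Gamma^*\,{\vdash}\,\Gamma^*\subseteq A$.*

(c) *For every finite $Y\subseteq\Delta^*\times\Delta^*$ one can compute a grammar in $\mathcal G_{1,c_0+|Y|}$ over $\Gamma$ for*
$$A_Y=A\cup\bigcup_{(y,z)\in Y}\kappa(y\Delta^*z).$$

**Proof.** Choose a grammar for $N-\{\epsilon\}$ whose nonterminals are the numbers $3,\ldots,m-1$ and whose start symbol is $4$. By the usual normal form, one may assume that $3\to\epsilon$ is a rule and that every other rule is $\alpha\to a\beta$ or $\alpha\to\beta a$ with $a\in\Delta$, $\alpha\ge4$ and $\beta\ge3$.

For $1\le i,j<m$ and $k\geq 1$ let
$${\vdash}_i={\vdash}s_1\cdots s_i,\qquad {\dashv}_j=s_{j+1}\cdots s_m,\qquad [i,a_1\cdots a_k,j]=s_{i+1}\cdots s_m\,a_1\,s\,a_2\cdots s\,a_k\,s_1\cdots s_j .$$
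For $i\le j$ let $[i,\epsilon,j]=s_{i+1}\cdots s_j$. Whenever the terms are defined,
$$\kappa(x)={\vdash}_i\,[i,x,j]\,{\dashv}_j\quad\text{and}\quad[i,x,j]\,[j,x',k]=[i,xx',k].$$

Call a word *good* if each of its factors of length two is of the form ${\vdash}s_1$, $s_is_{i+1}$, $s_ma$ or $as_1$ with $a\in\Delta$. Otherwise call it *broken*. A nonempty word splits uniquely into maximal good factors, its *pieces*. A piece is *short* if its length is at most $2m$, and *long* otherwise. Let $E$ be the finite set consisting of

- the words ${\vdash}_1$ and $[1,a,1]$ for $a\in\Delta$;
- the good words of length at most $m+1$ which begin with $s_3$;
- the words with two or three pieces, all of them short.

Every good word beginning with $s_3$ is in $E^*$, as it can be cut after every $m+1$ letters.

For a nonterminal $\alpha$ let $P(\alpha)=\{(\alpha,3),(3,\alpha)\}$. Let $A$ be generated from the base $\epsilon$ by the following contexts, and let $c_0$ be their number.

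(C1) $(u,\epsilon)$ for $u\in E$.

(C2) $({\vdash}_i,{\dashv}_j)$ for $(i,j)\in P(4)$.

(C3) $([\alpha,a,\beta],\epsilon)$ for each rule $\alpha\to a\beta$, and $(\epsilon,[\beta,a,\alpha])$ for each rule $\alpha\to\beta a$.

(C4) $([i,a,i'],[j',b,j])$ whenever $a,b\in\Delta$, $\alpha$ derives $a\beta b$ in two steps, $(i,j)\in P(\alpha)$ and $(i',j')\in P(\beta)$.

Note that $E^*\subseteq A$ and that all pieces of all components of these contexts are short.

**Claim 9.** *A broken word is in $E^*$ if its first piece is short or begins with $\vdash$.*

An *$i$-cut* is a position between adjacent letters $s_i$ and $s_{i+1}$. A good word of length $m+2$ contains both a $1$-cut and a $2$-cut. In each long piece of the given word mark a stretch, possibly empty, as follows. In the first piece, mark from the beginning to the last $1$-cut. In an inner piece, mark from the first to the last $1$-cut. In the last piece, mark from the first $2$-cut to the end. Every marked stretch is in $E^*$.

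Split the word at both ends of each marked stretch and consider a nonempty unmarked part. It begins with a short first piece or strictly inside a piece. It ends with a short last piece or strictly inside a later piece. So it has at least two pieces. Each of these is a short piece of the given word or an end of a long piece with at most $m+1$ letters. Grouping them in twos and threes shows that the part is in $E^*$. This proves the claim, and (b) follows.

**Claim 10.** *A nonterminal $\alpha$ derives $x\in\Delta^*$ iff $[i,x,j]\in A$ for some $(i,j)\in P(\alpha)$.*

For sufficiency, use induction on the length of $[i,x,j]$. If this word is empty, then $x=\epsilon$ and $i=j=\alpha=3$. Otherwise it is a good word beginning with $s_{i+1}$, where $i+1\ge4$. So the context applied last is of type (C3) or (C4).

If that context is $([\alpha',a,\beta],\epsilon)$, then $i=\alpha'\ge4$, hence $\alpha'=\alpha$ and $j=3$. Furthermore $x=ax'$ and $[\beta,x',3]\in A$. By induction $\beta$ derives $x'$, so $\alpha$ derives $x$. The other contexts of type (C3) are symmetric. If the context is of type (C4), its outer pair is $(i,j)$, so it stems from $\alpha$. Then $x=ax'b$ and $[i',x',j']\in A$, and induction applies again.

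For necessity, the case $\alpha=3$ is trivial. For $\alpha\ge4$ we show by induction on $|x|$ that $[\alpha,x,3]\in A$ if the first rule used writes its letter on the left, and $[3,x,\alpha]\in A$ otherwise. By symmetry, let the first rule be $\alpha\to a\beta$.

If $\beta=3$ or the second rule also writes on the left, then $x=ax'$ with $[\beta,x',3]\in A$, and (C3) gives $[\alpha,x,3]\in A$. Otherwise the first two rules give $a\beta'b$, and $x=ax'b$ with $[i',x',j']\in A$ for some $(i',j')\in P(\beta')$. Now (C4) gives $[\alpha,x,3]\in A$. This proves the claim.

For (a), let $x\in\Delta^+$. If $x\in N$, then $\kappa(x)\in A$ by Claim 10 and (C2). Conversely, let $\kappa(x)\in A$. A context with empty left component produces only words ending in some $s_\alpha$ with $\alpha<m$. So the context applied last is $({\vdash}_1,\epsilon)$ or of type (C2).

In the first case, what remains is a good word beginning with $s_2$ and ending with $s_m$. Only a context $([1,a,1],\epsilon)$ can be removed from such a word, and a word of the same kind remains. The base is never reached, so this case is impossible. In the second case, Claim 10 gives $x\in N$.

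For (c), add for every $(y,z)\in Y$ the context
$$(\,{\vdash}_2\,[2,y,2],\ [2,z,2]\,{\dashv}_2\,).$$
Applied to $[2,x,2]\in E^*$ it yields $\kappa(yxz)$. So the new grammar generates all of $A_Y$, and it remains to check that $A_Y$ is closed under every context.

A new context, applied to any word $w$, yields a word beginning with $\vdash$. If the result is broken, it is in $A$ by Claim 9. If it is good, then $w=[2,x,2]$ for some $x$ and the result is $\kappa(yxz)$.

An old context $(u,v)$ maps $A$ into $A$, so consider $u\kappa(x)v$. If $u\ne\epsilon$, this word is broken directly after $u$ and its first piece is short. If $u=\epsilon$, it begins with $\vdash$ and is broken directly before $v$, because $v$ begins with some $s_i$. In both cases it is in $A$ by Claim 9. □

The theorem will be applied to the classical encoding of computations.

**Proposition 11** (Hartmanis [11], Baker and Book [3]). *Let $f$ be a partial recursive function from $\{\mathsf a,\mathsf b\}^*$ to $\mathbb N$. There are an alphabet $\Omega$ not containing $\mathsf a$ and $\mathsf b$, and words $C_x\in\Omega^+$, such that the complement of $\{x\,C_x\,\mathsf a^{f(x)}: f(x)\text{ is defined}\}$ in $(\{\mathsf a,\mathsf b\}\cup\Omega)^*$ is linear.*

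**Proof.** Take a deterministic one-tape machine which computes $f$ with unary output. Let $C_x$ list its configurations on input $x$ in new letters, enclosed by separators, with the first, third, fifth, … configuration reversed. A word lies in the complement iff it violates a regular format condition or two neighbouring blocks do not fit together. Here the input and the output count as blocks. A one-turn pushdown automaton can guess two such blocks and verify the mismatch, so the complement is linear. □

For the rest of the paper, let
$$f(\mathsf a^r\mathsf b\,\mathsf a^e\mathsf b\,\mathsf a^{j_1}\mathsf b\cdots\mathsf a^{j_r}\mathsf b)=\varphi_e(j_1,\ldots,j_r)\qquad(r\ge1),$$
and let $f$ be undefined on all other words. Let $\Delta=\{\mathsf a,\mathsf b\}\cup\Omega$, apply Theorem 8 to the linear language of Proposition 11, and put
$$c=c_0+3.$$
This constant does not depend on $\Sigma$, $p$, $q$ or $r$.

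Once $r$ is fixed, write $h_e=\mathsf a^r\mathsf b\,\mathsf a^e\mathsf b$ and regard $W_e$ as a subset of $\mathbb N^r$. For $j\in W_e$ let
$$w_e(j)=\kappa(x\,C_x\,\mathsf a^{\varphi_e(j)}),\quad\text{where } x=h_e\,\mathsf a^{j_1}\mathsf b\cdots\mathsf a^{j_r}\mathsf b .$$
Theorem 8(a) gives
$$\kappa(h_e\Delta^*)-A=\{w_e(j):j\in W_e\}.\tag{1}$$
For $j\in\mathbb N^r$, let $Y_e(j)$ consist of the $r$ pairs
$$(h_e\,\mathsf a^{j_1}\mathsf b\cdots\mathsf a^{j_{i-1}}\mathsf b\,\mathsf a^{j_i+1},\ \epsilon),\qquad i=1,\ldots,r .$$
Let $Y'_e(j)$ be the same set with $j_r$ in place of $j_r+1$ in the last pair. By (1),
$$A_{Y_e(j)}=A\cup\{w_e(j'):j'\in W_e,\ j'>j\},\qquad A_{Y'_e(j)}=A\cup\{w_e(j'):j'\in W_e,\ j'\ge j\}.\tag{2}$$

When $|\Sigma|\ge2$, assume $0,1\in\Sigma$. Write $\Gamma=\{\vdash,\gamma_1,\ldots,\gamma_\ell\}$ and define an injective morphism $\eta$ by $\eta(\vdash)=0^\ell$ and $\eta(\gamma_i)=0^{i-1}10^{\ell-i}$. Applying $\eta$ to the contexts shows that $\eta(A_Y)\in\mathrm{SEC}_{p,q}$ whenever $c_0+|Y|\le q$.

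**Corollary 12.** *Suppose $|\Sigma|\ge2$, $p\ge1$ and $q\ge c$. Then equivalence and inclusion are undecidable for $\mathcal G_{p,q}$, even if the second grammar is fixed.*

**Proof.** Let $r=1$. By (1), the language $\eta(A\cup\kappa(h_e\Delta^*))$ is equal to $\eta(A)$ iff it is included in $\eta(A)$ iff $W_e=\emptyset$. □

## 5 Many Examples are Necessary

By (2), $r$ contexts can compare $r$-tuples with a threshold. The next proposition approximates an iterate of $B$ while counting down such a tuple.

**Proposition 13.** *Let $r\ge2$. There are recursive functions $J:\mathbb N^2\to\mathbb N^{r-1}$ and $V:\mathbb N^2\to\mathbb N$ such that, for every $k$,*

- *$J(k,t)$ is non-increasing in $t$;*
- *$J(k,t)=J(k,t')$ implies $V(k,t)=V(k,t')$;*
- *$V(k,t)=B^{(r-1)}(k)$ for almost all $t$.*

**Proof.** Define $B_t$ like $B$, using only computations which halt within $t$ steps. Let $x_0=k$. For $1\le i<r$ let $x_i=B_t(x_{i-1})$, and let $j_i$ be the number of pairs $(e,y)$ with $e,y\le x_{i-1}$ for which $\varphi_e(y)$ does not halt within $t$ steps. Put $J(k,t)=(j_1,\ldots,j_{r-1})$ and $V(k,t)=x_{r-1}$.

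Compare two stages $t<t'$. If $x_{i-1}$ is the same at both, then $j_i$ does not increase. If $j_i$ is also the same, then the same computations have halted, so $x_i$ is the same. Induction on $i$ gives the first two statements. Likewise, $x_i$ converges to $B^{(i)}(k)$ by induction on $i$. □

Write $J^*(k)$ for the limit of $J(k,t)$, which is also its least value.

**Theorem 14.** *Suppose $|\Sigma|\ge2$, $p\ge1$ and $q\ge c$. For almost all $n$ there is an $L\in\mathrm{SEC}_{p,q}$ with $\|L\|\le n$ such that $L-\{w\}\in\mathrm{SEC}_{1,q}$ for more than $B^{(q-c)}(n)$ words $w\in L$.*

**Proof.** Let $r=q-c_0-1=q-c+2$. Given $k$, compute an index $e$ such that
$$\varphi_e(J(k,t),y)=V(k,t)-y\qquad\text{for all } t \text{ and all } y\le V(k,t),$$
and $\varphi_e$ is undefined on all other $r$-tuples. By Proposition 13 this is a well-defined partial recursive function. Let $U=A\cup\kappa(h_e\Delta^*)$ and $L=\eta(U)$. Then $L\in\mathrm{SEC}_{1,q}$, and $\|L\|\le u(k)$ for a recursive function $u$.

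Let $x=B^{(r-1)}(k)$ and $y\le x$. Put $j=(J^*(k),y)$ and
$$Y=Y_e(j)\cup\{(h_e,\mathsf a^{x-y+1})\}.$$
Then $A\subseteq A_Y\subseteq U$. By (1), only words $w_e(j')$ with $j'\in W_e$ can be missing from $A_Y$.

- Case 1: $j'>j$. Then $w_e(j')\in A_Y$ by (2).
- Case 2: $j'<j$. As $J^*(k)$ is the least value of $J(k,\cdot)$, one has $j'=(J^*(k),y')$ with $y'<y$. So $\varphi_e(j')\ge x-y+1$, and the additional pair puts $w_e(j')$ into $A_Y$.
- Case 3: $j'=j$. By (2), $w_e(j)\notin A_{Y_e(j)}$. The word coded by $w_e(j)$ ends with a letter of $\Omega$ followed by $\mathsf a^{x-y}$, so the additional pair does not cover it either.

Hence $A_Y=U-\{w_e(j)\}$. As $c_0+|Y|\le q$, the language $L-\{\eta(w_e(j))\}$ is in $\mathrm{SEC}_{1,q}$. This gives $x+1$ different words.

By (B2), for almost all $n$ one can choose $k$ with $u(k)\le n<B(k)$. Then $x\ge B^{(r-2)}(n)=B^{(q-c)}(n)$. □

**Corollary 15.** *Let $L$ and $n$ be as in Theorem 14. Let $M$ be any learner for $\mathrm{SEC}_{p,q}$, recursive or not, with any hypothesis space.*

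(a) *Every tell-tale of $L$, every characteristic set of $L$ and every locking sequence for $M$ on $L$ contains more than $B^{(q-c)}(n)$ words.*

(b) *If $M$ is iterative, then its output changes more than $B^{(q-c)}(n)$ times on every text for $L$.*

**Proof.** Let $w$ be one of the words of Theorem 14. Every tell-tale contains $w$, which gives (a). For (b), let $\sigma$ be the part of the text before the first occurrence of $w$, and let $T$ be a text for $L-\{w\}$. If $M(\sigma\diamond w)=M(\sigma)$, then $M$ has the same limit on $\sigma\diamond w\diamond T$ and $\sigma\diamond T$. This is impossible, as these are texts for $L$ and $L-\{w\}$. □

Negative examples would not shorten these samples, since only $w$ separates $L$ from $L-\{w\}$. The corollary also carries over to every class containing $\mathrm{SEC}_{1,q}$, for instance the languages of context-free grammars with at most $q+1$ rules.

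## 6 Much Padding is Necessary

Many mind changes do not by themselves force padding, because a learner might conjecture the target only once, at the very end. The next argument uses the recursion theorem to wait until the target is conjectured and only then to create a further word which the learner has to record. This needs targets whose indices can be recognized.

Throughout this section let $|\Sigma|\ge2$, $p\ge1$, $q\ge c$ and $1\le r\le q-c_0$. Put
$$Q=\{as:a\in\Delta\}\cup\{{\vdash}^is_1:1\le i\le q-|\Delta|\},\qquad L_e=\eta(\kappa(h_e)\,Q^*),$$
where ${\vdash}^i$ is the $i$-th power of the letter $\vdash$. The words ${\vdash}^is_1$ only serve to use up all $q$ contexts. As $|Q|=q$, one has $L_e\in\mathrm{SEC}_{1,q}$, and $\|L_e\|$ is bounded by a linear function of $e$.

A word of $\kappa(h_e)Q^*$ either lies in $\kappa(h_e\Delta^*)$ or contains a second $\vdash$. So (1) and Theorem 8(b) give
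$$L_e-\eta(A)=\{\eta(w_e(j)):j\in W_e\}.\tag{3}$$

**Proposition 16.** *For every class-preserving hypothesis space, the relation $H_i=L_e$ is decidable in $i$ and $e$.*

**Proof.** Let $v=\eta(\kappa(h_e))$ and $R=\ell(m+1)$, and let $d$ be the largest length of a word in $\eta(Q)$. Only finitely many grammars in $\mathcal G_{p,q}$ have a base word of length at most $(r+d+2)R$ and contexts of length at most $d$. Call them *small*. Fix $d'$ such that any two different languages of small grammars differ on a word of length at most $d'$. The constants $R$, $d$ and $d'$ do not depend on $e$.

It suffices to show that $Lang(G)=L_e$ whenever $G\in\mathcal G_{p,q}$ and the two languages agree on all words of length at most $(d+1)|v|+d'$. Let $G$ be such a grammar, without contexts of length $0$. Its base word is $v$.

First we bound the contexts. If a word or context has length $k$ and contains $k_1$ ones, let its *weight* be $(k/\ell-k_1,k_1)$. Weights are additive. The words of $\eta(Q)$ have weights $(0,m+1)$ and $(i,1)$ with $i\ge1$, and none of these weights is a sum of two or more of them.

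A context of length at most $d$, applied once to the base, gives a word of $L_e$. So its weight is a nonempty sum of such weights. It follows that, for each $z\in\eta(Q)$, a derivation of $vz$ has exactly one step. Different $z$ need different contexts. These account for all $q$ contexts, so every context of $G$ has length at most $d$.

Next we locate the insertions. Let $k$ be least such that some context $(u_1,\ldots,u_{2p})$ has $u_k\ne\epsilon$. Write $v=v'v''$, where $v'$ is the product of the first $\lfloor k/2\rfloor$ components of the base. Applying this context $|v|$ times gives a word of length at most $(d+1)|v|$ which begins with $v'u_k^{|v|}$. This word lies in $L_e$ and therefore begins with $v$. So $v''$ is a prefix of a power of $u_k$, where $1\le|u_k|\le d$.

The word $v$ consists of $r+e+3$ blocks of length $R$ and ends with $\eta(\mathsf as)^e\eta(\mathsf bs)$. If $e\ge d$ and $|v''|\ge(d+1)R$, then the last block would equal the block $|u_k|$ places before it, which is false. Hence $|v''|\le(r+d+2)R$ for every $e$.

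Nothing is inserted before the end of $v'$, so $Lang(G)=v'\,Lang(G'')$ for a small grammar $G''$. Also $L_e=v'\,v''\eta(Q)^*$, and $v''\eta(Q)^*$ has a small grammar. By the choice of $d'$, the two languages are equal. □

For a sequence $\sigma$ of data from $L_e$, let $\mu_e(\sigma)$ be the least $j$ such that $\eta(w_e(j))$ occurs in $\sigma$, and let $\mu_e(\sigma)=\infty$ if there is none. By (3), this value can be computed from $e$ and $\sigma$.

**Proposition 17.** *Let $M$ be an iterative learner for $\mathrm{SEC}_{p,q}$ which is recursive in an oracle $O$ and has a class-preserving hypothesis space.*

(a) *If $\sigma,\tau$ are sequences of data from $L_e$ with $\mu_e(\sigma)\ne\mu_e(\tau)$, then $M(\sigma)\ne M(\tau)$.*

(b) *There are sets $T_e\subseteq W_e$, uniformly recursively enumerable in $O$, such that $|T_e|\le\mathrm{pad}_M(L_e)$ and, if $W_e\ne\emptyset$, then $\min W_e\in T_e$.*

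**Proof.** (a) Let $j=\mu_e(\tau)<\mu_e(\sigma)$. The languages $L'=\eta(A_{Y_e(j)})$ and $L''=\eta(A_{Y'_e(j)})$ are in $\mathrm{SEC}_{p,q}$ and differ exactly in $\eta(w_e(j))$. Let $T$ be a text for $L'$. By (2) and (3), $\sigma\diamond T$ is a text for $L'$ and $\tau\diamond T$ is a text for $L''$. If $M(\sigma)=M(\tau)$, then $M$ would have the same limit on both.

(b) Let
$$T_e=\{\mu_e(\sigma):\mathrm{ctnt}(\sigma)\subseteq L_e \text{ and } M(\sigma)\text{ is an index of } L_e\}-\{\infty\}.$$
These sets are uniformly enumerable in $O$ by Proposition 16, and (a) bounds their cardinality. A sufficiently long initial segment of a text for $L_e$ witnesses $\min W_e\in T_e$. □

**Theorem 18.** *Suppose $|\Sigma|\ge2$, $p\ge1$ and $q\ge c$. Every recursive iterative learner $M$ for $\mathrm{SEC}_{p,q}$ with a class-preserving hypothesis space satisfies $\mathrm{pad}_M(n)>B^{(q-c)}(n)$ for almost all $n$.*

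**Proof.** Let $r=q-c+2$, and take the sets $T_e$ from Proposition 17 with $O=\emptyset$. By the recursion theorem with parameters, one can compute from $k$ an index $e$ with
$$W_e=\{(J(k,t),V(k,t)):t\in\mathbb N\}\ \cup\ \{(J(k,t),y): t\in\mathbb N,\ y<V(k,t),\ (J(k,t),y+1)\in T_e\}.$$

Let $x=B^{(r-1)}(k)$. The least element of $W_e$ is $(J^*(k),y_0)$ for some $y_0\le x$, and it belongs to $T_e$. If $y_0>0$, then $(J^*(k),y_0-1)$ would be in $W_e$. Hence $(J^*(k),0)\in T_e$.

Now suppose $y<x$ and $(J^*(k),y)\in T_e$. This tuple is in $W_e$. It is not in the first set above, because $J(k,t)=J^*(k)$ implies $V(k,t)=x$. So it is in the second set, and $(J^*(k),y+1)\in T_e$.

By induction, $\mathrm{pad}_M(L_e)\ge|T_e|>x$. Since $\|L_e\|$ is bounded by a recursive function of $k$, the result follows from (B2) as in Theorem 14. □

## 7 Bounded Padding and the Halting Problem

The examples of Theorem 14 are needed by all learners. The padding of Theorem 18, in contrast, can be traded for computational power.

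**Proposition 19.** *Let $\Sigma$, $p$ and $q$ be arbitrary, and suppose that the oracle $O$ decides inclusion for $\mathcal G_{p,q}$. Then $\mathrm{SEC}_{p,q}$ has a conservative $O$-recursive iterative learner $M$ with a class-preserving hypothesis space such that $\mathrm{pad}_M(L)\le2$ for all $L$.*

**Proof.** The learner is a variant of the one in [4, Corollary 11]. Fix $a\in\Sigma$ and let $H_{2G}=Lang(G)$ and $H_{2i+1}=\{a^i\}$. Let $Z\ne\emptyset$ be the data seen. If the languages of the grammars in $X_Z$ include a least one, $L$, under inclusion, then $M$ outputs $2G$ for the least $G\in X_Z$ generating $L$. Otherwise it outputs $2g(X_Z)+1$.

In the first case the same grammars generate $Z$, $L$ and $D(L)$, so $X_Z=X_L=X_{D(L)}$. With the oracle one can carry out the construction of $D(L)$ in Theorem 6. Thus $X_Z$ can be recovered from the output in both cases, and $M$ is iterative. It learns $L$ once $D(L)$ has appeared. It uses one even index and at most one odd index for each language.

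An even hypothesis is not changed by data which it contains. An odd hypothesis is output only when $|Z|\ge2$, so it never contains the data seen. Hence $M$ is conservative. □

Over a unary alphabet the languages are effectively regular, so no oracle is needed. Together with Theorem 16 and Corollary 18 of [4], this shows that the optimal bound on padding is exactly $2$ for $|\Sigma|=1$ and $q\ge3$.

**Theorem 20.** *Suppose $|\Sigma|\ge2$, $p\ge1$ and $q\ge c$. For an oracle $O$, consider the $O$-recursive iterative learners for $\mathrm{SEC}_{p,q}$ with class-preserving hypothesis spaces. The following statements are equivalent.*

(a) *$K\le_T O$.*

(b) *Some such learner uses at most two indices for each language.*

(c) *For some $k$, some such learner uses at most $k$ indices for each language.*

(d) *Some such learner is conservative.*

**Proof.** Non-inclusion is recursively enumerable, so (a) implies (b) and (d) by Proposition 19. Clearly (b) implies (c). For the remaining implications use Section 6 with $r=1$.

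Suppose $M$ is conservative. Given $e$, run $M$ on a recursive text for $L_e$ until it outputs an index of $L_e$, say on $\sigma$. This can be recognized by Proposition 16. No further word of $L_e$ changes the output. So, by Proposition 17(a), $W_e=\emptyset$ iff $\mu_e(\sigma)=\infty$. Hence $O$ decides emptiness of $W_e$, and (a) holds.

Now assume (c). The argument is an easy special case of Kummer's cardinality theorem [14]. For $z=(z_1,\ldots,z_k)$ let $\#z$ be the number of $i$ with $z_i\in K$. Compute $e$ with $W_e=\{k-\#z,\ldots,k\}$ and let $S(z)=\{k-j:j\in T_e\}$. The sets $S(z)$ are uniformly enumerable in $O$ and satisfy
$$\#z\in S(z)\subseteq\{0,\ldots,\#z\}\quad\text{and}\quad|S(z)|\le k\qquad\text{for all } z\in\mathbb N^k.$$
Replace $k$ by the least number for which a family $S$ with these properties exists. Then $k\ge1$. The set
$$I=\{y:\{0,\ldots,k-1\}\subseteq S(z_1,\ldots,z_{k-1},y)\text{ for some } z_1,\ldots,z_{k-1}\in K\}$$
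is enumerable in $O$. It is disjoint from $K$, since otherwise some $S(z)$ would have $k+1$ elements.

Suppose $y\notin K\cup I$. A set $S(z_1,\ldots,z_{k-1},y)$ with $k$ elements would equal $\{0,\ldots,k-1\}$, which forces all $z_i$ into $K$ and $y$ into $I$. So these sets have at most $k-1$ elements, contrary to the minimality of $k$. Hence $I$ is the complement of $K$, and $K\le_T O$. □

## 8 Conclusion

Over a non-unary alphabet, the number of examples needed to learn a language of size $n$ in $\mathrm{SEC}_{p,q}$ lies, in the worst case, between $B^{(q-c)}(n)$ and $B^{(q+2)}(n)$. The number of indices which a recursive class-preserving iterative learner needs for one such language lies between $B^{(q-c)}(n)$ and $B^{(q+3)}(n)$. The dimension $p$ plays no role in these bounds, and both upper bounds are met by one learner with polynomial update time. The halting problem reduces the padding to two indices, but no oracle lowers the bound on examples.

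The constant $c$ comes from a universal machine and has not been optimized, so the lower bounds say nothing about small $q$. The least $q$ for which tell-tales have no recursive bound is not determined here. Proposition 16 uses decidability of the hypotheses, and it is left open whether Theorem 18 extends to recursively enumerable hypothesis spaces.

## References

1. Dana Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.
2. Dana Angluin. Inference of reversible languages. *Journal of the ACM*, 29:741–765, 1982.
3. Brenda S. Baker and Ronald V. Book. Reversal-bounded multipushdown machines. *Journal of Computer and System Sciences*, 8:315–332, 1974.
4. Leonor Becerra-Bonache, John Case, Sanjay Jain and Frank Stephan. Iterative learning of simple external contextual languages. *Theoretical Computer Science*, 411:2741–2756, 2010.
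5. Leonor Becerra-Bonache and Takashi Yokomori. Learning mild context-sensitiveness: toward understanding children's language learning. *ICGI 2004*. Springer LNCS, 3264:53–64, 2004.
6. Lenore Blum and Manuel Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.
7. Joachim Bremer and Dominik D. Freydenberger. Inclusion problems for patterns with a bounded number of variables. *Information and Computation*, 220–221:15–43, 2012.
8. John Case, Sanjay Jain, Steffen Lange and Thomas Zeugmann. Incremental concept learning for bounded data mining. *Information and Computation*, 152:74–110, 1999.
9. Karel Culik II, Faith E. Fich and Arto Salomaa. A homomorphic characterization of regular languages. *Discrete Applied Mathematics*, 4:149–152, 1982.
10. E. Mark Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.
11. Juris Hartmanis. Context-free languages and Turing machine computations. *Proceedings of Symposia in Applied Mathematics*, 19:42–51, 1967.
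12. Colin de la Higuera. Characteristic sets for polynomial grammatical inference. *Machine Learning*, 27:125–138, 1997.
13. Jon Kleinberg, Anay Mehrotra, Amin Saberi and Grigoris Velegkas. On language generation in the limit with bounded memory. arXiv:2605.30324, 2026.
14. Martin Kummer. A proof of Beigel's cardinality conjecture. *The Journal of Symbolic Logic*, 57:677–681, 1992.
15. Steffen Lange and Thomas Zeugmann. Incremental learning from positive data. *Journal of Computer and System Sciences*, 53:88–103, 1996.
16. Samuel E. Moelius III and Sandra Zilles. Learning without coding. *Algorithmic Learning Theory*, ALT 2010. Springer, 2010.
17. S. Mahmoud Mousawi and Sandra Zilles. Positive characteristic sets for relational pattern languages. arXiv:2511.12039, 2025.
18. Tibor Radó. On non-computable functions. *Bell System Technical Journal*, 41:877–884, 1962.
19. Hartley Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, New York, 1967.
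20. Grzegorz Rozenberg. Direct proofs of the undecidability of the equivalence problem for sentential forms of linear context-free grammars and the equivalence problem for 0L systems. *Information Processing Letters*, 1:233–235, 1972.
21. Takeshi Shinohara. Rich classes inferable from positive data: Length-bounded elementary formal systems. *Information and Computation*, 108:175–186, 1994.
22. Rolf Wiehagen. Limes-Erkennung rekursiver Funktionen durch spezielle Strategien. *Elektronische Informationsverarbeitung und Kybernetik*, 12:93–99, 1976.
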